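# Conservatism of QSR Gain Bounds for Matrix-Scheduled LTI Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far $\mathcal L_2$ gain bounds for gain-scheduled QSR-dissipative subsystems can be improved when the subsystems are known to be linear time-invariant (LTI). The schedule is a prescribed function of time, and the $N$ subsystems start at rest and have negative definite $Q$ matrices. The best bound that follows from the QSR matrices and the schedule is compared with the worst-case gain over LTI subsystems having the same QSR matrices. With scheduling matrices, the ratio of the two is at most $\sqrt{N+1}$, and explicit schedules make it at least $\sqrt N/2$, up to an arbitrarily small loss. With scalar scheduling signals, the ratio is at most of order $\sqrt{\log N}$. On-off switching attains this order when the number of channels is allowed to grow with $N$. For periodic schedules the ratio is at most six. The extremal schedules are very long and serve to identify the limits of the theory.

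## I. Introduction

Dissipativity theory [1], [2] replaces the model of a subsystem by an inequality between its input and output. Conclusions drawn from quadratic supply rate (QSR) inequalities therefore hold for linear and nonlinear subsystems alike. The cost of this generality is that everything else known about a subsystem is discarded.

In gain-scheduled control, the subcontrollers are usually known to be LTI. Scalar scheduling signals were shown to preserve input strict passivity in [3], finite gain in [4], and QSR-dissipativity in [5]. Scheduling matrices were introduced in [6]. In [7], Moalemi and Forbes schedule the input and output of each QSR-dissipative subsystem by separate matrices and compare several competing gain bounds. Each of these bounds holds for every subsystem with the given QSR matrices. They can be improved by using the QSR inequalities more carefully, or by using time invariance. This paper asks how much the second route can offer once the first is exhausted.

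The closest results come from robust control. For an LTI interconnection, constant scalings are exact against time-varying blocks [8], [9]. Against LTI blocks in a feedback loop, scalings can be conservative by an unbounded factor [10]. When the blocks enter affinely with constant coefficients, as in an unscheduled parallel interconnection, the complex matrix cube theorem limits the loss to $4/\pi$ [11]. For time-varying interconnections, conditions that are exact in the periodic case are given in [12], and further sufficient conditions in [13], [14]. These works do not give the worst-case loss for a parallel interconnection under an aperiodic schedule. It is shown here that this loss is unbounded, and its order is found. For a prescribed schedule and subsystems that start at rest with $Q_i\prec0$, the contributions are as follows:

1. Showing that the worst-case loss with scheduling matrices is of order $\sqrt N$, with upper and lower bounds that agree asymptotically within a factor of two.
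2. Showing that the worst-case loss with scalar scheduling signals, over all numbers of channels, is of order $\sqrt{\log N}$.
3. Showing that the loss is at most six for periodic schedules, and that a large loss requires the elementary triangle-inequality bound to exceed the LTI gain by an exponentially larger factor.

Several classical ideas are used. Moving energy through time is the device of [8], [9], and randomized rounding underlies [11]. The constructions use the dyadic splitting of a triangular matrix, as in the study of triangular truncation [15], together with lacunary sets [16]. The Appendix uses an analytic cut-off in the spirit of [17] and a Bellman function argument in the spirit of [18].

Section II fixes notation, and Section III describes the architecture and a method for constructing schedules. The two main theorems are proved in Section IV and specialized in Section V. Section VI gives an example, and Section VII concludes.

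## II. Preliminaries

### A. Notation

The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted $|\cdot|$. The $\mathcal L_2$ norm of a signal and the induced norm of a matrix or operator are denoted $\|\cdot\|$. A subscript $T$ on a norm or inner product indicates truncation to $[0,T]$. The identity matrix is $\mathbf 1$, its columns are $e_r$, and the average over the unit circle is written $\oint$.

### B. Definitions

**Definition 1 (Admissible Subsystem).** A causal state-space system $\mathcal G_i$, with input $u_i\in\mathbb R^{n_u}$ and output $y_i\in\mathbb R^{n_y}$, is *admissible* for $(Q_i,S_i,R_i)$ if it is QSR-dissipative with a nonnegative storage function, as in [7], and starts in a state of zero storage. It then satisfies

$$\langle y_i,Q_iy_i\rangle_T+2\langle y_i,S_iu_i\rangle_T+\langle u_i,R_iu_i\rangle_T\ge0,\qquad\forall T\ge0.\tag{1}$$

Throughout, $Q_i\prec0$, which is Case 1 of [7]. A *unit-gain* subsystem is a single-input single-output (SISO) subsystem with $(Q_i,S_i,R_i)=(-1,0,1)$.

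**Definition 2 (Schedule).** A *schedule* is a family of bounded, piecewise continuous, right-continuous matrices $\Phi_{u,i}(t)\in\mathbb R^{n_u\times n_u}$ and $\Phi_{y,i}(t)\in\mathbb R^{n_y\times n_y}$, for $i=1,\dots,N$. It is *scalar* if $\Phi_{u,i}=s_i\mathbf 1$ and $\Phi_{y,i}=s_i\mathbf 1$ for real signals $s_i(t)$.

## III. Matrix-Gain-Scheduling Architecture

The gain-scheduled system of [7] is

$$y=\sum_{i=1}^N\Phi_{y,i}\,\mathcal G_i(\Phi_{u,i}u).\tag{2}$$

**Definition 3 (Worst-Case Gains).** Fix the schedule and the QSR matrices. The gain $\gamma_{\rm QSR}$ is the supremum of $\|y\|/\|u\|$ over all nonzero $u\in\mathcal L_2$ and all admissible subsystems. The gain $\gamma_{\rm LTI}$ is the same supremum over admissible subsystems with stable, proper, real-rational transfer matrices.

Thus $\gamma_{\rm QSR}$ is the best bound that any theorem of the type in [4]–[7] could provide, even with complete knowledge of the schedule. The ratio $\gamma_{\rm QSR}/\gamma_{\rm LTI}\ge1$ is the further improvement available from time invariance.

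The upper bounds below do not require the pseudo-commutativity condition of [7]. All lower-bound examples satisfy it, since they have $S_i=0$.

### A. Normalized Form

Let $E_i=(-Q_i)^{-1/2}$ and $F_i=(R_i+S_i^{\mathsf T}E_i^2S_i)^{1/2}$. The matrix under the second root is assumed positive semidefinite, since otherwise no subsystem is admissible. Substituting $y_i=E_i^2S_iu_i+E_i\eta_i$ turns (1) and (2) into

$$y=Du+\sum_iA_i\eta_i,\qquad\|\eta_i\|_T\le\|B_iu\|_T\quad\forall T\ge0,\tag{3}$$

where

$$A_i=\Phi_{y,i}E_i,\qquad B_i=F_i\Phi_{u,i},\qquad D=\sum_i\Phi_{y,i}E_i^2S_i\Phi_{u,i}.$$

By the bounded real lemma, the admissible LTI subsystems are $E_i^2S_i+E_i\Delta_i(s)F_i$, where $\Delta_i$ is stable, proper and real-rational with $\|\Delta_i\|_\infty\le1$. For these, $\eta_i=\Delta_iB_iu$. The following lemma allows delays to be used as well.

**Lemma 1.** *Let $\Delta_i(s)=\Theta_i(e^{-sh_i})$, where $h_i\ge0$ and $\Theta_i$ is real-rational, with no poles and norm at most one on the closed unit disk. Then $D+\sum_iA_i\Delta_iB_i$ and $\sum_iA_i\Delta_iB_i$ both have norm at most $\gamma_{\rm LTI}$.*

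*Proof.* The transfer matrices $\Theta_i((1+sh_i/M)^{-M})$ are stable, real-rational contractions. As $M\to\infty$, they converge to $\Delta_i$ pointwise on the imaginary axis, and hence strongly as operators. This proves the first claim. Applying it to $\Delta_i$ and to $-\Delta_i$ and subtracting proves the second. ∎

### B. Schedule Construction

**Definition 4 (Pattern).** A *pattern* consists of slots $k=0,\dots,K-1$ and nonnegative weights $a_i(k)$ and $b_i(k)$ with $a_i(k)b_i(k)=0$. For fixed $i$, ignore the slots where both weights vanish. A *cell* is a maximal run of slots with $b_i>0$, together with the maximal run with $a_i>0$ that follows it. Define

$$\mathsf T=\frac1K\sum_i\sum_{\text{cells }c}\Big(\sum_{k\in c}b_i(k)^2\Big)^{1/2}\Big(\sum_{l\in c}a_i(l)^2\Big)^{1/2},$$

$$\mathsf H=\max_{p,q}\sum_i\Big(\sum_{k<l}b_i(k)^2a_i(l)^2p_kq_l\Big)^{1/2},$$

where $p$ and $q$ range over probability vectors.

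A pattern is *realized with spacing* $L>2$ by placing slot $k$ on the interval $[2^kL,\,2^kL+1)$. The signals $a_i(t)$ and $b_i(t)$ equal the weights on the slots and vanish elsewhere. In the next two lemmas, the subsystems are unit-gain, $\Phi_{u,i}=b_i$, and $\Phi_{y,i}=a_i$.

**Lemma 2.** *A realized pattern has $\gamma_{\rm QSR}\ge\mathsf T$. The value $\mathsf T$ is approached by linear time-varying subsystems.*

*Proof.* Let $u=v=K^{-1/2}$ on the slots and zero elsewhere. Fix $i$, and let $w_c$ and $x_c$ be the restrictions of $b_iu$ and $a_iv$ to cell $c$. For $\delta>0$, define

$$U_c(t)=\Big(\delta+\int_0^tw_c^2\Big)^{1/2},\qquad V_c(t)=\Big(\delta+\int_t^\infty x_c^2\Big)^{1/2},$$

and put $\mu_c=w_c/U_c$ and $\nu_c=x_c/V_c$. Consider the subsystem

$$\dot z_c=-\tfrac12(\mu_c^2+\nu_c^2)z_c+\mu_cu_i,\qquad z_c(0)=0,\qquad y_i=\sum_c\nu_cz_c.$$

At any time, at most one of the coefficients $\mu_c,\nu_c$ is nonzero. Hence $\frac{d}{dt}\sum_cz_c^2\le u_i^2-y_i^2$ for every input. Appending a clock state puts the subsystem in the form used in [7], so it is admissible.

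For $u_i=b_iu$, one has $\frac{d}{dt}(U_cz_c)=w_c^2$ until the input run of the cell ends. Afterwards $z_c/V_c$ is constant. It follows that

$$\langle x_c,y_i\rangle=\frac{\|w_c\|^2\|x_c\|^2}{\sqrt{(\delta+\|w_c\|^2)(\delta+\|x_c\|^2)}}.$$

Summing over $c$ and $i$ gives $\langle v,y\rangle\to\mathsf T$ as $\delta\to0$. ∎

**Lemma 3.** *A pattern realized with spacing $L$ has $\gamma_{\rm LTI}\le\sqrt{L/(L-2)}\,\mathsf H$.*

*Proof.* Let $g_i$ be the impulse response of the contraction $\Delta_i$. Let $\phi_1$ be the indicator of $[-L/2,L/2]$, and let $\phi_2$ be $1/(L-2)$ times the indicator of $[1-L/2,L/2-1]$. Then $\chi=\phi_1*\phi_2$ equals one on $[-1,1]$.

For each integer $d\ge1$, let $c_{i,d}(\omega)$ be the Fourier transform of $\chi(t)g_i(Ld+t)$. Exchanging the order of integration gives

$$c_{i,d}(\omega)=\int\phi_1(t)e^{-\mathrm j\omega t}\,\big[g_i*(\phi_2e^{\mathrm j\omega\,\cdot})\big](t+Ld)\,dt.$$

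Different values of $d$ sample the convolution on nonoverlapping intervals of length $L$. By the Cauchy–Schwarz inequality,

$$\sum_d|c_{i,d}(\omega)|^2\le L\|\phi_2\|^2=\frac{L}{L-2}.\tag{4}$$

Let $u_k$ and $v_l$ be the restrictions of $u$ and $v$ to slots $k$ and $l$, translated to $[0,1)$. In $\langle v,y\rangle$, the terms with $k>l$ vanish by causality, and those with $k=l$ vanish because $a_ib_i=0$. The remaining terms involve $g_i$ only within distance one of $L(2^l-2^k)$, so $\chi$ may be inserted. Therefore,

$$\langle v,y\rangle=\frac1{2\pi}\int\sum_i\sum_{k<l}a_i(l)b_i(k)\,c_{i,2^l-2^k}(\omega)\,\hat u_k(\omega)\overline{\hat v_l(\omega)}\,d\omega.$$

The integers $2^l-2^k$ with $k<l$ are distinct. Applying the Cauchy–Schwarz inequality and (4) for each $i$ bounds the integrand by

$$\sqrt{\frac L{L-2}}\;\mathsf H\,\Big(\sum_k|\hat u_k|^2\Big)^{1/2}\Big(\sum_l|\hat v_l|^2\Big)^{1/2}.$$

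Integrating and using Plancherel's theorem completes the proof. ∎

## IV. Main Contribution

The ratio $\gamma_{\rm QSR}/\gamma_{\rm LTI}$ is determined, up to constant factors, in two cases.

- Case 1: The scheduling matrices are arbitrary.
- Case 2: The schedule is scalar.

### A. Case 1: Arbitrary Scheduling Matrices

Define $\alpha_i(t)=\sup_{t'\ge t}\|A_i(t')\|$ and

$$\beta^2=\sup_{t\ge0,\ |\xi|=1}\Big(|D(t)\xi|^2+\sum_i\alpha_i(t)^2|B_i(t)\xi|^2\Big).$$

**Lemma 4.** *Every schedule satisfies $\beta\le\gamma_{\rm LTI}\le\gamma_{\rm QSR}\le\sqrt{N+1}\,\beta$. If every $S_i=0$, then $N+1$ can be replaced by $N$.*

*Proof.* Fix $t_0\ge0$, a unit vector $\xi$, and times $t_i\ge t_0$. Choose matrices $U_i$ with $\|U_i\|\le1$ such that

$$|A_i(t_i)U_iB_i(t_0)\xi|=\|A_i(t_i)\|\,|B_i(t_0)\xi|.$$

Take $\Delta_i=\pm U_ie^{-s(t_i-t_0)}$ with independent uniform signs. Let $u=h^{-1/2}\xi$ on $[t_0,t_0+h)$ and zero elsewhere. Averaging over the signs removes all cross terms from $\|y\|^2$. Letting $h\to0$ and using Lemma 1 yields

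$$\gamma_{\rm LTI}^2\ge|D(t_0)\xi|^2+\sum_i\|A_i(t_i)\|^2|B_i(t_0)\xi|^2.$$

Taking suprema gives $\beta\le\gamma_{\rm LTI}$.

Since $\alpha_i$ is nonincreasing, Lemma 8 in the Appendix gives

$$\|A_i\eta_i\|^2\le\int\alpha_i^2|\eta_i|^2\le\int\alpha_i^2|B_iu|^2.$$

Consequently, by (3),

$$\|y\|^2\le(N+1)\Big(\|Du\|^2+\sum_i\|A_i\eta_i\|^2\Big)\le(N+1)\beta^2\|u\|^2.$$

If every $S_i=0$, then $D=0$ and only $N$ terms occur. ∎

**Theorem 1.** *Consider the system (2) with $Q_i\prec0$.*

1. *Every schedule satisfies $\gamma_{\rm QSR}\le\sqrt{N+1}\,\gamma_{\rm LTI}$. If every $S_i=0$, then $\gamma_{\rm QSR}\le\sqrt N\,\gamma_{\rm LTI}$.*
2. *For every $N\ge1$ and $\delta>0$, there is a piecewise constant schedule for $N$ unit-gain subsystems such that*

$$\gamma_{\rm QSR}\ge N/2,\qquad\gamma_{\rm LTI}\le(1+\delta)\sqrt N.$$

*Proof.* The first part follows from Lemma 4.

For the second, let $K=2^N$ and $0<\varepsilon<1$. Put $c_i(k)=\lfloor k/2^i\rfloor$, and let $d_i(k)$ be the binary digit of $k$ with place value $2^{i-1}$. Define

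$$b_i(k)=\big(1-d_i(k)\big)\,\varepsilon^{-c_i(k)},\qquad a_i(k)=d_i(k)\,\varepsilon^{c_i(k)}.\tag{5}$$

Subsystem $i$ has $K/2^i$ cells, each contributing $2^{i-1}/K$ to $\mathsf T$. Hence $\mathsf T=N/2$.

Fix $k<l$. The product $b_i(k)a_i(l)$ is nonzero only if $d_i(k)=0$ and $d_i(l)=1$, and it then equals $\varepsilon^{c_i(l)-c_i(k)}$. The exponent is zero only at the most significant digit where $k$ and $l$ differ, and otherwise it is at least one. Therefore,

$$\sum_ib_i(k)^2a_i(l)^2\le1+N\varepsilon^2.$$

The Cauchy–Schwarz inequality over $i$ gives $\mathsf H^2\le N(1+N\varepsilon^2)$. By Lemmas 2 and 3,

$$\gamma_{\rm QSR}\ge\frac N2,\qquad\gamma_{\rm LTI}^2\le\frac{L}{L-2}\,N(1+N\varepsilon^2).\tag{6}$$

It remains to take $\varepsilon$ small and $L$ large. ∎

### B. Case 2: Scalar Scheduling Signals

The pulse used in Lemma 4 is now replaced by a noise-like input. Lemmas 5 and 6 hold for every schedule.

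**Lemma 5.** *Let $u$ and $v$ be compactly supported signals of unit norm, and define*

$$H_i^2=\int_0^\infty|A_i^{\mathsf T}(t)v(t)|^2\,\|B_iu\|_t^2\,dt.$$

*Then $\sum_iH_i\le5\gamma_{\rm LTI}$.*

*Proof.* Let $h>0$. Let $\sigma(t)$ and $\sigma'(t)$ be step functions that equal independent uniform signs $\sigma_k$ and $\sigma'_k$ on $[kh,(k+1)h)$.

Fix $i$, and write $w=B_iu$ and $x=A_i^{\mathsf T}v$. Let $w_k$ and $x_k$ be $\sqrt h$ times their averages over $[kh,(k+1)h)$. Define

$$f(z)=\sum_{k\le l}\sigma_k\sigma'_l\,x_lw_k^{\mathsf T}z^{l-k}=\sum_{d\ge0}f_dz^d,\qquad\tilde H^2=\sum_{k\le l}|x_l|^2|w_k|^2.$$

Vectors $\xi_k$ in a Hilbert space satisfy $\mathbb E|\sum_k\sigma_k\xi_k|^4\le3(\sum_k|\xi_k|^2)^2$. Applying this first to $\sigma'$ and then to $\sigma$ shows that, for $|z|=1$,

$$\mathbb E|f(z)|^2=\tilde H^2,\qquad\mathbb E|f(z)|^4\le9\tilde H^4.$$

For each choice of signs, let $\Theta=\sum_d\Theta_dz^d$ be given by Lemma 9 with $\lambda=3\tilde H$, or let $\Theta=0$ if $\tilde H=0$. Set $\Delta_i=\Theta(e^{-sh})$. If $w$ and $x$ are replaced by their step averages, then

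$$\mathbb E\langle\sigma'x,\Delta_i(\sigma w)\rangle=\mathbb E\sum_d\operatorname{tr}(f_d^{\mathsf T}\Theta_d)\ge\Big(\frac13-\frac{\sqrt2}{12}\Big)\tilde H\ge\frac{\tilde H}5.$$

As $h\to0$, the step averages converge in $\mathcal L_2$. The error caused by the replacement therefore tends to zero uniformly in the signs, and $\tilde H\to H_i$.

On the other hand, the sum over $i$ of $\langle\sigma'x,\Delta_i(\sigma w)\rangle$ equals $\langle\sigma'v,\sum_iA_i\Delta_iB_i(\sigma u)\rangle$. By Lemma 1, this is at most $\gamma_{\rm LTI}$ for every choice of signs. ∎

**Lemma 6.** *Let $\bar a_i=\sup_t\|A_i(t)\|$, $\bar b_i=\sup_t\|B_i(t)\|$, and $\Lambda=\sum_i\bar a_i\bar b_i$. If $\gamma_{\rm LTI}>0$, then*

$$\frac{\gamma_{\rm QSR}}{\gamma_{\rm LTI}}\le1+6\sqrt{\ln\big(1+\Lambda^2/\gamma_{\rm LTI}^2\big)}.\tag{7}$$

*Proof.* By causality and the homogeneity of (3), it suffices to bound $\langle v,y\rangle$ for compactly supported $u$ and $v$ of unit norm. Lemma 4 gives $\langle v,Du\rangle\le\gamma_{\rm LTI}$.

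Terms with $\bar a_i\bar b_i=0$ vanish. For any other $i$, put

$$x=A_i^{\mathsf T}v,\qquad\mu(t)=\|B_iu\|_t^2,\qquad\delta=(\bar b_i\gamma_{\rm LTI}/\Lambda)^2.$$

The weight $1/(\mu+\delta)$ is nonincreasing. The Cauchy–Schwarz inequality and Lemma 8 give

$$\langle x,\eta_i\rangle^2\le\int|x|^2(\mu+\delta)\int\frac{|\eta_i|^2}{\mu+\delta}\le(H_i^2+\delta\bar a_i^2)\int\frac{\dot\mu}{\mu+\delta}.$$

The last integral is at most $\ln(1+\bar b_i^2/\delta)$. Thus,

$$\langle x,\eta_i\rangle\le\Big(H_i+\frac{\bar a_i\bar b_i}{\Lambda}\gamma_{\rm LTI}\Big)\sqrt{\ln\big(1+\Lambda^2/\gamma_{\rm LTI}^2\big)}.$$

Summing over $i$ and applying Lemma 5 proves (7). ∎

The weights in (5) span a doubly exponential range. The next pattern uses a much smaller range, which allows its weights to be converted into duty cycles.

**Lemma 7.** *For every integer $\ell\ge1$, there is a pattern with weights in $\{0,1\}$ and $\exp(O(\ell^4))$ subsystems such that $\mathsf T\ge1$ and $\mathsf H\le32\,\mathsf T/\ell^2$.*

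*Proof.* Let $C=\ell^4$, $m=\ell^3$, and $K=(2C)^m$. Arrange the slots in a tree. Single slots are the blocks of level zero. A block of level $j\in\{1,\dots,m\}$ consists of $2C$ consecutive blocks of level $j-1$, called its children. These are labeled in order as

$$I_0,\ I'_0,\ I_1,\ I_1',\ \dots,\ I_{C-1},\ I'_{C-1}.$$

Each child has $n=(2C)^{j-1}$ slots.

For each block $J$ of level $j\ge1$ and each pair $\rho,\rho'\in\{1,\dots,n\}$, introduce one subsystem. For every $c$, it has weight $b=2^c/\sqrt n$ at position $\rho$ of $I_c$ and weight $a=2^{-c}/\sqrt n$ at position $\rho'$ of $I'_c$. Its other weights vanish.

There are at most $mK^2$ subsystems. Each subsystem contributes $C/(nK)$ to $\mathsf T$, and each level has $Kn/(2C)$ subsystems. Hence $\mathsf T=m/2$.

To bound $\mathsf H$, fix probability vectors $p$ and $q$. Write $p_{c,\rho}$ for the mass at position $\rho$ of $I_c$, and $q_{c,\rho'}$ for the mass at position $\rho'$ of $I_c'$. By subadditivity of the square root, the subsystems of $J$ contribute at most

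$$\sum_{d\ge0}2^{-d}\,\frac1n\sum_{\rho,\rho'}\Big(\sum_cp_{c,\rho}\,q_{c+d,\rho'}\Big)^{1/2}.\tag{8}$$

Call a child $I$ of $J$ *$p$-heavy* if $p(I)>8p(J)/C$, and define

$$\theta_p(I)=\frac{\sum_{k\in I}\sqrt{p_k}}{\sqrt{|I|\,p(I)}}\in[0,1],$$

with $\theta_p(I)=0$ if $p(I)=0$. Use the same definitions for $q$. For fixed $d$, split the sum over $c$ in (8) into three groups.

- For those $c$ where $I_c$ is not $p$-heavy, the Cauchy–Schwarz inequality over $(\rho,\rho')$ gives the bound $\big(\sum_cp(I_c)q(I'_{c+d})\big)^{1/2}\le\sqrt{8p(J)q(J)/C}$.
- For the remaining $c$ where $I'_{c+d}$ is not $q$-heavy, the same bound holds.
- For those $c$ where both children are heavy, subadditivity gives the bound $\sum_c\sqrt{p(I_c)}\,\theta_p(I_c)\sqrt{q(I'_{c+d})}\,\theta_q(I'_{c+d})$.

Summed over all blocks, the first two groups give at most $2m\sqrt{8/C}=2\sqrt8\,\ell$.

For the third group, note that $\theta^2\le\ell^{-2}+\ell\theta^3$. Lemma 10 then yields

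$$\sum_{I\ p\text{-heavy}}p(I)\theta_p(I)^2\le\frac m{\ell^2}+\frac{4\ell}3=\frac{7\ell}3,$$

and likewise for $q$. By the Cauchy–Schwarz inequality, the third group gives at most $7\ell/3$ over all blocks. Since $\sum_d2^{-d}=2$, it follows that

$$\mathsf H\le2\big(2\sqrt8+\tfrac73\big)\ell\le16\ell=32\,\mathsf T/\ell^2.$$

It remains to make the weights zero or one. Let $P=4^CK$, so that all $Pa_i(k)^2$ and $Pb_i(k)^2$ are integers in $[0,P^2]$. Replace slot $k$ by consecutive slots $(k,\zeta)$, and subsystem $i$ by copies $(i,\xi,\xi')$, where $\zeta,\xi,\xi'\in\{0,\dots,P^2-1\}$. At slot $(k,\zeta)$, such a copy has

- input weight one if $(\zeta+\xi)\bmod P^2<Pb_i(k)^2$, and
- output weight one if $(\zeta+\xi')\bmod P^2<Pa_i(k)^2$.

All other weights are zero. The cells are preserved, and $\mathsf T$ is multiplied by $P^3$.

For uniformly random $(\xi,\xi')$, a given input slot and a given output slot are active independently, with probabilities $b_i(k)^2/P$ and $a_i(l)^2/P$. Jensen's inequality, applied to the $P^4$ copies, shows that $\mathsf H$ is multiplied by at most $P^3$.

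Finally, the number of subsystems is at most $mK^2P^4$. This is $\exp(O(\ell^4))$, because $\ln K=\ell^3\ln(2\ell^4)$. ∎

**Theorem 2.** *Consider the system (2) with $Q_i\prec0$ and a scalar schedule.*

1. *In every dimension, $\gamma_{\rm QSR}\le\big(1+6\sqrt{\ln(1+N^2)}\big)\gamma_{\rm LTI}$.*
2. *There is an absolute constant $c_0>0$ with the following property. For every $N\ge2$, there are a dimension $n_u=n_y$, QSR matrices with $S_i=0$, and signals $s_i(t)\in\{0,1\}$ such that*

$$\gamma_{\rm QSR}\ge c_0\sqrt{\ln N}\,\gamma_{\rm LTI}>0.$$

*Proof.* For a scalar schedule, $\|A_i(t)\|$ and $\|B_i(t)\|$ are both proportional to $|s_i(t)|$. Hence, by Lemma 4,

$$\bar a_i\bar b_i=\sup_t\|A_i(t)\|\,\|B_i(t)\|\le\beta\le\gamma_{\rm LTI}.$$

Thus $\Lambda\le N\gamma_{\rm LTI}$, and Lemma 6 proves the first part when $\gamma_{\rm LTI}>0$. Otherwise both gains vanish by Lemma 4.

For the second part, take the pattern of Lemma 7, with $N_1$ subsystems, and let $M=36\ell^4N_1^2$. Replace slot $k$ by consecutive slots $(k,\zeta)$, and subsystem $i$ by copies $\iota=(i,r,r')$, where $\zeta,r,r'\in\{1,\dots,M\}$. Set

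$$b_\iota(k,\zeta)=\begin{cases}b_i(k),&\zeta=r,\\0,&\zeta\ne r,\end{cases}\qquad a_\iota(k,\zeta)=\begin{cases}a_i(k),&\zeta=r',\\0,&\zeta\ne r'.\end{cases}$$

This multiplies $\mathsf T$ by $M$. By the Cauchy–Schwarz inequality over $(r,r')$, it multiplies $\mathsf H$ by at most $M$. The new pattern therefore has $\mathsf T\ge M$ and $\mathsf H\le32\,\mathsf T/\ell^2$. Realize it with $L=4$.

Now take $n_u=n_y=M$ and the signals $s_\iota=a_\iota+b_\iota\in\{0,1\}$. For small $\kappa>0$, let

$$Q_\iota=-e_{r'}e_{r'}^{\mathsf T}-\kappa^{-2}(\mathbf 1-e_{r'}e_{r'}^{\mathsf T}),\qquad S_\iota=0,\qquad R_\iota=e_re_r^{\mathsf T}.$$

If $\Delta_\iota$ is a linear unit-gain subsystem, then $e_{r'}\Delta_\iota e_r^{\mathsf T}$ is admissible. Conversely, every admissible LTI subsystem is within $\kappa$ in norm of one of this form, with $\Delta_\iota$ LTI. It is therefore enough to study

$$\sum_\iota(a_\iota+b_\iota)\,e_{r'}\Delta_\iota e_r^{\mathsf T}\,(a_\iota+b_\iota).\tag{9}$$

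Let $Z(t)=e_\zeta$ on slot $(k,\zeta)$, and let $Z(t)=0$ outside the slots. One of the four terms of (9) is

$$\sum_\iota a_\iota e_{r'}\Delta_\iota e_r^{\mathsf T}b_\iota=Z\Big(\sum_\iota a_\iota\Delta_\iota b_\iota\Big)Z^{\mathsf T}.$$

It has the same norm as the SISO system treated in Lemmas 2 and 3.

To bound the other three terms, fix $i$ and signals $u,v$ of unit norm, with components $u_r$ and $v_{r'}$. At any time, $a_\iota\neq0$ for at most one $r'$, and $b_\iota\ne0$ for at most one $r$. Consequently,

$$\sum_{r,r'}\|a_\iota u_r\|^2\le1,\qquad\sum_{r,r'}\|b_\iota v_{r'}\|^2\le1.$$

The sums of $\|b_\iota u_r\|^2$ and of $\|a_\iota v_{r'}\|^2$ are at most $M$. By the Cauchy–Schwarz inequality, each of the three terms has norm at most $N_1\sqrt M$. Together they contribute at most

$$3N_1\sqrt M=\frac M{2\ell^2}\le\frac{\mathsf T}{2\ell^2}.$$

Lemmas 2 and 3 now give, for sufficiently small $\kappa$,

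$$\gamma_{\rm QSR}\ge\frac{\mathsf T}2,\qquad\gamma_{\rm LTI}\le\Big(32\sqrt2+\frac12\Big)\frac{\mathsf T}{\ell^2}+N_1M^2\kappa\le\frac{46\,\mathsf T}{\ell^2}.$$

The ratio is thus at least $\ell^2/92$, with $N_1M^2=\exp(O(\ell^4))$ subsystems. Also $\gamma_{\rm LTI}>0$ by Lemma 4.

For a given $N$, choose the largest $\ell$ that fits, and add subsystems with $S_i=0$ and $R_i=0$, whose outputs vanish. The finitely many values of $N$ for which no $\ell$ fits are covered by decreasing $c_0$, since the ratio is always at least one. ∎

## V. Discussion

The special cases below relate Theorems 1 and 2 to existing bounds and show which features of a schedule produce the loss.

### A. Subsystems Have Finite $\mathcal L_2$ Gain

For subsystem gains $\gamma_i$, [7, Theorem 1] gives the squared gain bound

$$N\sum_i\gamma_i^2\,\bar\sigma_{y,i}^2\,\bar\sigma_{u,i}^2,$$

where $\bar\sigma_{y,i}$ and $\bar\sigma_{u,i}$ are the peak norms of the scheduling matrices. Lemma 4 replaces the sum by $\beta^2$, which is never larger.

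For the schedule (5), $\beta=\sqrt N$. The remaining factor $N$ is then necessary for general subsystems, up to a factor of four. For LTI subsystems on the same schedule, it can be replaced by a factor arbitrarily close to one.

The quantity $\Lambda$ is the triangle-inequality bound, which for scalar schedules is the bound of [4]. By (7), a ratio $\varrho$ is possible only if

$$\Lambda^2/\gamma_{\rm LTI}^2\ge\exp\big((\varrho-1)^2/36\big)-1.$$

Every example with a ratio of order $\sqrt N$ must therefore make $\Lambda/\gamma_{\rm LTI}$ exponentially large in $N$.

### B. Input and Output Scheduling Matrices Are Equal

The loss of order $\sqrt N$ does not require different input and output matrices. With the signals in (5), take

$$\Phi_{u,i}=\Phi_{y,i}=\operatorname{diag}(b_i,a_i),\quad Q_i=-\operatorname{diag}(\kappa^{-2},1),\quad S_i=0,\quad R_i=\operatorname{diag}(1,0).$$

Then $A_i=\operatorname{diag}(\kappa b_i,a_i)$ and $B_i=\operatorname{diag}(b_i,0)$. The second output reproduces the SISO system, and the gain to the first output tends to zero with $\kappa$. Diagonal $2\times2$ scheduling matrices thus give a loss of order $\sqrt N$, whereas scalar signals in any dimension give at most order $\sqrt{\log N}$.

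### C. Subsystems Are Conic

Suppose subsystem $i$ is conic with center $c_i$ and radius $r_i$, and $\Phi_{u,i}=\Phi_{y,i}^{\mathsf T}=\Phi_i$. Then $D=\sum_ic_i\Phi_i^{\mathsf T}\Phi_i$. Put $W=\sum_ir_i\Phi_i^{\mathsf T}\Phi_i$. Applying $2\|\Phi_iu\|\|\Phi_iv\|\le\|\Phi_iu\|^2+\|\Phi_iv\|^2$ in (3) gives

$$\langle v,y\rangle\le\tfrac14\langle u+v,(W+D)(u+v)\rangle+\tfrac14\langle u-v,(W-D)(u-v)\rangle.$$

Hence $\gamma_{\rm QSR}\le\sup_t\max_\pm\lambda_{\max}(W(t)\pm D(t))$. The static subsystems $(c_i\pm r_i)\mathbf 1$ attain this value, so there is no loss. In particular, the example in Theorem 2 needs QSR matrices that are not multiples of the identity.

### D. The Schedule Is Periodic

Suppose all scheduling matrices have a common period, and let $u$ and $v$ be compactly supported with unit norm. Delay $v$ by a multiple of the period until its support follows that of $u$. This leaves $\|A_i^{\mathsf T}v\|$ unchanged and makes $H_i=\|A_i^{\mathsf T}v\|\,\|B_iu\|$. Lemma 5 then gives

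$$\sum_i\|A_i^{\mathsf T}v\|\,\|B_iu\|\le5\gamma_{\rm LTI}.$$

By (3) and Lemma 4, $\gamma_{\rm QSR}\le6\gamma_{\rm LTI}$. An unbounded loss is therefore a feature of maneuvers that do not repeat.

## VI. Application Example

Table I displays the pattern (5) for three subsystems.

**Table I. Weights in (5) for $N=3$**

| Slot | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $b_1$ | 1 | 0 | $\varepsilon^{-1}$ | 0 | $\varepsilon^{-2}$ | 0 | $\varepsilon^{-3}$ | 0 |
| $a_1$ | 0 | 1 | 0 | $\varepsilon$ | 0 | $\varepsilon^2$ | 0 | $\varepsilon^3$ |
| $b_2$ | 1 | 1 | 0 | 0 | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | 0 | 0 |
| $a_2$ | 0 | 0 | 1 | 1 | 0 | 0 | $\varepsilon$ | $\varepsilon$ |
| $b_3$ | 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 |
| $a_3$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |

A time-varying subsystem stores the energy received in the first half of each cell and releases it in the second half. All $N$ subsystems can do so at once, with outputs that add in phase.

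An LTI subsystem needs a different delay for every pair of slots, and by (4) these delays share one energy budget at each frequency. It cannot serve several cells with a single storage interval either, because energy carried into a later cell is attenuated by at least the factor $\varepsilon$ in amplitude.

For $N=100$, $\varepsilon=0.01$, and $L=202$, Lemma 4 and (6) give

$$10\le\gamma_{\rm LTI}\le10.1,\qquad\gamma_{\rm QSR}\ge50.$$

No argument based only on the QSR matrices and the schedule can certify a gain below 50, although no choice of admissible LTI subsystems exceeds 10.1. This schedule has $2^{100}$ slots, so it is an extremal construction rather than a practical design.

## VII. Closing Remarks

For prescribed schedules and $N$ subsystems that start at rest with $Q_i\prec0$, time invariance can improve the best QSR gain bound by a factor of order $\sqrt N$, and by no more. With scalar scheduling signals the corresponding order is $\sqrt{\log N}$, attained with a growing number of channels. Periodic schedules leave room for only a constant factor.

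The optimal constants are not determined here. The results concern the $\mathcal L_2$ gain of the scheduled system, and the examples make no claim about asymptotic closed-loop stability.

## Appendix

**Lemma 8.** *Suppose $\|\eta\|_T\le\|w\|_T$ for all $T\ge0$, and let $\varphi\ge0$ be bounded and nonincreasing. Then $\int\varphi|\eta|^2\le\int\varphi|w|^2$.*

*Proof.* Each set $\{t:\varphi(t)>\lambda\}$ is an initial interval. Apply the hypothesis on that interval and integrate over $\lambda>0$. ∎

**Lemma 9.** *Let $f(z)=\sum_df_dz^d$ be a matrix polynomial with real coefficients, and let $\lambda>0$. There is a real-rational $\Theta(z)=\sum_d\Theta_dz^d$, with no poles and norm at most one on the closed unit disk, such that*

$$\sum_d\operatorname{tr}(f_d^{\mathsf T}\Theta_d)\ge\frac1\lambda\oint|f|^2-\frac{\sqrt2}{4\lambda^3}\oint|f|^4.$$

*Proof.* On the unit circle, $|f|^2/(4\lambda^2)$ is an even trigonometric polynomial. It is therefore the real part of a scalar polynomial $\psi$ with real coefficients, and Parseval's identity gives

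$$\oint|\psi|^2\le2\oint(\operatorname{Re}\psi)^2.$$

Set $\Theta=f/(\lambda(1+\psi))$. Since $\operatorname{Re}\psi\ge0$ on the closed disk, $\Theta$ has no poles there. On the circle,

$$|\Theta|\le\frac{|f|/\lambda}{1+|f|^2/(4\lambda^2)}\le1,$$

and the maximum principle extends this bound to the disk.

Finally, $|1-(1+\psi)^{-1}|\le|\psi|$, so

$$\lambda\sum_d\operatorname{tr}(f_d^{\mathsf T}\Theta_d)=\oint\frac{|f|^2}{1+\psi}\ge\oint|f|^2-\Big(\oint|f|^4\Big)^{1/2}\Big(\oint|\psi|^2\Big)^{1/2}.$$

Substituting the bound on $\oint|\psi|^2$ completes the proof. ∎

**Lemma 10.** *On the tree in the proof of Lemma 7, every probability vector $p$ satisfies*

$$\sum_{I\ p\text{-heavy}}p(I)\theta_p(I)^3\le\frac43.$$

*Proof.* Put $\Psi(I)=p(I)\theta_p(I)^3$. Fix a block $J$ of positive level with $p(J)>0$, and let $\mathbb E$ denote the average over its $2C$ children.

Define $W_I=2Cp(I)/p(J)$. Then $\mathbb EW=1$, the heavy children are those with $W_I>16$, and

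$$\theta_p(J)=\mathbb E[W^{1/2}\theta_p].$$

Let $\omega_I=1/4$ for heavy children and $\omega_I=1$ otherwise. Hölder's inequality gives

$$\theta_p(J)^3\le\mathbb E[\omega W\theta_p^3]\,\big(\mathbb E[\omega^{-1/2}W^{1/4}]\big)^2.$$

Moreover, $\omega^{-1/2}W^{1/4}\le(3+W)/4$. For $\omega=1$ this is the arithmetic-geometric mean inequality, and for $W>16$ it follows from $2W^{1/4}\le W/4$. The squared factor is thus at most one, so

$$\Psi(J)\le\sum_{I\text{ child of }J}\Psi(I)-\frac34\sum_{I\text{ heavy child of }J}\Psi(I).$$

This also holds when $p(J)=0$. Summing over all blocks of positive level makes the inequality telescope. The values of $\Psi$ on single slots sum to one, and its value at the root is nonnegative. The claim follows. ∎
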